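# FINITE REDUCTION OF SEMI-INFINITE OPTIMIZATION PROBLEMS WITHOUT NONDEGENERACY, WITH APPLICATIONS TO CALMNESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the constraints of a semi-infinite optimization problem can be replaced by finitely many $C^1$ inequalities without changing the constraint violation near the feasible set. Let the constraint function be $C^\infty$ and the index set $Y\subset R^n$ be compact. We prove that a local replacement exists for every problem with a given lower-level function at the reference point if and only if the number of maximizers of that function stays bounded under small $C^\infty$ perturbations. These maximizers may be degenerate. If $Y$ is semialgebraic, the replacement is global after almost every polynomial perturbation of the right-hand side. A problem in $m$ variables then requires $m$ constraints when $n=1$, which is optimal, and $O_n(m\log(m+1))$ constraints when $n\ge2$. Sharp minima, weak sharp minima, and calmness are preserved. We also characterize the calm semi-infinite systems whose solution sets have a calm finite description.

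**Key words.** semi-infinite optimization, reduction ansatz, weak sharp minima, calmness, genericity, continuous selection

**AMS subject classifications.** 90C34, 90C31, 49J52, 54C65

## 1. Introduction.

Weak sharp minima and calmness express that the distance to a solution set is controlled by a residual. Henrion and Outrata [9] gave separate calmness criteria for finitely and infinitely many smooth inequalities. Zheng and Yang [24] characterized both properties for semi-infinite problems with $C^1$ data. Their conditions have the same form for finite and infinite index sets. This raises the question of when a semi-infinite problem actually is a finite problem with $C^1$ data.

We consider

$$\text{(SIP)}\qquad \min f(x)\quad\text{subject to }\ \phi(x,y)\le0\ \text{ for all } y\in Y,$$

where $x$ ranges over a Euclidean space $X$ of dimension $m\ge1$ and $Y$ is nonempty and compact. Put

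$$\Phi(x):=\max_{y\in Y}\phi(x,y),\qquad Z:=\{x\in X:\Phi(x)\le0\}.$$

Following [24], a point $\bar x\in Z$ is a *local weak sharp minimum* if, for some $\eta>0$ and all $x$ near $\bar x$,

$$\eta\, d\bigl(x,\{u\in Z:f(u)=f(\bar x)\}\bigr)\le f(x)-f(\bar x)+[\Phi(x)]_+ . \tag{1.1}$$

It is a *local sharp minimum* if the distance can be replaced by $\|x-\bar x\|$. The constraint system is *calm* at $\bar x$ if $d(x,Z)\le\tau[\Phi(x)]_+$ for some $\tau>0$ and all $x$ near $\bar x$.

Any closed set can be described by one smooth inequality, but such a description usually destroys these properties. They are all preserved if

$$\Phi=\max\{g_1,\dots,g_p\},\qquad g_1,\dots,g_p\in C^1. \tag{1.2}$$

The classical route to (1.2) is the *reduction ansatz* [10, 11]. If every maximizer of the lower-level function $\phi(\bar x,\cdot)$ is nondegenerate, the implicit function theorem gives (1.2) near $\bar x$ with $C^2$ functions. Under strong stability one obtains $C^{1,1}$ functions; see [16]. In both cases each maximizer continues as a single branch. The ansatz also underlies fast numerical methods such as [21].

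Jongen and Zwier showed that the ansatz holds generically at local minimizers [13], but can fail persistently at other feasible points [12]. At such points an active index splits into several. We know of no general reduction theorem that allows this splitting.

Suppose that $Y\subset R^n$ and that $\phi$ is $C^\infty$. For $h\in C^\infty(R^n)$, let $I(h)$ be the set of maximizers of $h$ on $Y$. Define its *multiplicity* by

$$k(h):=\inf_{\mathcal U}\ \sup_{\tilde h\in\mathcal U}\#I(\tilde h)\in\{1,2,\dots,\infty\}, \tag{1.3}$$

where $\mathcal U$ runs over the $C^\infty$ neighborhoods of $h$. We prove the following results.

* Representation (1.2) holds on any open set on which $k(\phi(x,\cdot))\le K$. One can take $p=K$ if $n=1$, and $p=O_n(K\log(K+1))$ if $n\ge2$ (Theorem 3.1).
* If $Y$ is semialgebraic, then after almost every right-hand side perturbation by a polynomial of degree at most $2m+3$, one can take $K=m+1$ on all of $X$ and $K=m$ near the boundary of $Z$ (Theorem 3.2). In particular, a generic smooth problem indexed by an interval is globally an ordinary nonlinear program with $m$ constraints of class $C^1$.
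* The condition $k(\phi(\bar x,\cdot))<\infty$ is the weakest condition on $\phi(\bar x,\cdot)$ that guarantees a local reduction (Theorem 4.1).

For $n=1$ these numbers are optimal. For $n\ge2$ we do not determine the optimal number. The generic result is false with $C^{1,1}$ in place of $C^1$. Our results concern existence, and we give no algorithm for computing the $g_j$. Under the weaker assumptions of [24], we also decide from the normal cones of $Z$ whether a given calm system has a calm finite description (Theorem 4.2).

The main step is to cover the active indices by finitely many continuous branches. We place the indices among the atoms of a continuously varying measure, and then label the atoms by optimal transport.

Several tools come from other subjects. The continuous dependence of transport cells on their sites was used for equipartition problems in [14]. Kergin interpolation was used to handle colliding points in [1, 7]. Lemma 3.3 is a one-sided variant of Whitney's extension construction. The number $m$ has an analogue in the theorem of Averkov and Henk [2] that a simple $m$-polytope can be described by $m$ polynomial inequalities.

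Section 2 collects known results. Section 3 proves the reduction theorems. Section 4 treats their converse and calm systems.

## 2. Preliminaries.

We identify $X$ with its dual and write $B_X$ for its closed unit ball. The Fréchet and limiting normal cones are denoted by $\hat N$ and $N$; see [20]. We always assume:

**(P)** The function $\phi(\cdot,y)$ is differentiable for each $y\in Y$, and $\phi$ and $\phi'_x$ are continuous on $X\times Y$.

For $u\in Z$, let $I_0(u):=\{y\in Y:\phi(u,y)=0\}$. Active gradients are Fréchet normals to $Z$. Together with [24, Theorem 4.1], this gives the following result, which includes finite systems.

**PROPOSITION 2.1.** *If the system is calm at $\bar x\in Z$, there is $\tau>0$ such that, for all $u\in Z$ near $\bar x$,*

$$N(Z,u)\cap B_X=\hat N(Z,u)\cap B_X=B_X\cap\tau\,\mathrm{co}\bigl(\{0\}\cup\{\phi'_x(u,y):y\in I_0(u)\}\bigr). \tag{2.1}$$

*In particular, $N(Z,u)$ is the convex cone generated by the active gradients.*

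For compact $Y\subset R^n$, let $\mathcal M$ be the set of probability measures on $Y$ with the weak topology. It is affinely homeomorphic to a compact convex subset of $\ell_2$. Michael's selection theorem [19] therefore applies.

**PROPOSITION 2.2.** *Every lower semicontinuous multifunction from a metric space to $\mathcal M$ with nonempty closed convex values has a continuous selection.*

Let $\Omega:=[0,1]^n$, and let $\mathcal L_D$ denote Lebesgue measure restricted to $D$. The next statement combines Brenier's theorem [4] with the stability of optimal plans [23, Theorem 5.20].

**PROPOSITION 2.3.** *For each $\lambda\in\mathcal M$, exactly one measure $\pi_\lambda$ on $\Omega\times Y$ with marginals $\mathcal L_\Omega$ and $\lambda$ minimizes $\int\|u-y\|^2d\pi$. It is the image of $\mathcal L_\Omega$ under $u\mapsto(u,\nabla\theta(u))$ for a convex function $\theta:R^n\to R$. The map $\lambda\mapsto\pi_\lambda$ is weakly continuous.*

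For a positive integer $K$, put

$$p_1(K):=K,\qquad p_n(K):=\lceil C_nK\log(K+1)\rceil\quad(n\ge2),$$

where $C_n$ depends only on $n$ and is large enough for the following standard lemma.

**LEMMA 2.1.** *There are $v>0$ and a set $\mathcal N\subset\Omega$ of at most $p_n(K)$ points such that every compact convex subset of $\Omega$ of volume at least $1/K$ contains an ellipsoid of volume at least $v$ centered at a point of $\mathcal N$.*

*Proof.* For $n=1$, take $\mathcal N=\{i/(K+1):1\le i\le K\}$ and $v=1/(K(K+1))$. Removing length $v/2$ from each end of the given interval leaves a closed subinterval of $(0,1)$ of length at least $1/(K+1)$. It meets $\mathcal N$.

For $n\ge2$, take $v=(2n)^{-n}/K$. Ellipsoids in $R^n$ have finite VC dimension. By the $\varepsilon$-net theorem ([8]; see [17, Chapter 10]), some set $\mathcal N$ of $O_n(v^{-1}\log v^{-1})$ points meets every ellipsoid in $\Omega$ of volume at least $v$. By John's theorem, the given convex set contains an ellipsoid $c+2D$, where $D$ is centered at $0$ and has volume at least $v$. If $u\in\mathcal N\cap(c+D)$, then $u+D\subset c+2D$. ∎

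We also use Kergin interpolation [15, 18]. For nodes $z_0,\dots,z_r\in R^n$, not necessarily distinct, it is defined by

$$\mathcal Kh(y):=\sum_{l=0}^r\int_{\Delta_l}h^{(l)}\Bigl(\sum_{i=0}^ls_iz_i\Bigr)[y-z_0,\dots,y-z_{l-1}]\,ds_1\cdots ds_l, \tag{2.2}$$

where $\Delta_l=\{s\in R_+^{l+1}:\sum s_i=1\}$ and the term $l=0$ is $h(z_0)$.

**PROPOSITION 2.4.** *The operator $\mathcal K$ is a linear projection of $C^\infty(R^n)$ onto the polynomials of degree at most $r$. It preserves the value at every node and the gradient at every repeated node.*

For the dimension, stratification, and triangulation of semialgebraic sets, we refer to [3, 6].

## 3. Finite reduction of smooth semi-infinite optimization problems.

In this section $Y\subset R^n$ is compact and $\phi\in C^\infty(X\times R^n)$. We give $C^\infty(R^n)$ the metrizable topology of uniform convergence of all derivatives on compact sets. Write $h_x:=\phi(x,\cdot)$. The map $x\mapsto h_x$ is continuous.

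For an open set $V\subset R^n$, define $k(h,V)$ by replacing $I(\tilde h)$ with $I(\tilde h)\cap V$ in (1.3). The function $k(\cdot,V)$ is upper semicontinuous. For $y\in I(h)$, put

$$w(h,y):=\inf\{k(h,V):V\text{ open},\ y\in V\}\ge1 .$$

The first lemma says that different maximizers can be split simultaneously.

**LEMMA 3.1.** *For every $h$ and every open $V$,*

$$\sum_{y\in I(h)\cap V}w(h,y)\le k(h,V).$$

*Equality holds when $V=R^n$.*

*Proof.* Take distinct points $y_1,\dots,y_j\in I(h)\cap V$ and positive integers $w_a\le w(h,y_a)$. For each $a$, there is a sequence $h_{a,\nu}\to h$ such that $h_{a,\nu}$ has at least $w_a$ maximizers within distance $1/\nu$ of $y_a$. Adding constants that tend to zero, we may assume that $\max_Yh_{a,\nu}=\max_Yh$.

Choose a smooth partition of unity $\chi_1,\dots,\chi_j$ on $R^n$ with $\chi_a=1$ near $y_a$. Then $\sum_a\chi_ah_{a,\nu}\to h$. On $Y$ this function is at most $\max_Yh$. For large $\nu$, it attains that value at $\sum_aw_a$ or more points of $V$. This proves the inequality.

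For the equality, we may assume that the sum is finite, so that $I(h)$ is finite. For each $y\in I(h)$, choose an open $V_y\ni y$ with $k(h,V_y)=w(h,y)$. Every $\tilde h$ close to $h$ has all its maximizers in $\bigcup_yV_y$, and at most $w(h,y)$ of them lie in $V_y$. ∎

**LEMMA 3.2.** *Let $U\subset X$ be open, and suppose that $k(h_x)\le K<\infty$ on $U$. Then there is a continuous map $U\ni x\mapsto\lambda_x\in\mathcal M$ such that*

$$\lambda_x(\{y\})\ge1/K\qquad\text{for all }x\in U\text{ and }y\in I(h_x).$$

*Proof.* Put

$$\mu_x:=\frac1K\sum_{y\in I(h_x)}w(h_x,y)\delta_y,\qquad \Lambda(x):=\{\lambda\in\mathcal M:\lambda\ge\mu_x\}.$$

By Lemma 3.1, $\mu_x$ has mass at most one. Thus $\Lambda(x)$ is nonempty, closed, and convex. By Proposition 2.2, it suffices to prove that $\Lambda$ is lower semicontinuous.

Let $x_\nu\to x\in U$ and $\lambda\in\Lambda(x)$. Write $I(h_x)=\{y_1,\dots,y_j\}$. Choose disjoint open sets $V_a\ni y_a$ with $k(h_x,V_a)=w(h_x,y_a)$. For large $\nu$, the measure $\mu_{x_\nu}$ is carried by $\bigcup_aV_a$. Lemma 3.1 and upper semicontinuity give

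$$K\mu_{x_\nu}(V_a)\le k(h_{x_\nu},V_a)\le w(h_x,y_a)\le K\lambda(\{y_a\}).$$

Consequently,

$$\lambda_\nu:=\lambda-\sum_a\mu_{x_\nu}(V_a)\delta_{y_a}+\mu_{x_\nu}$$

belongs to $\Lambda(x_\nu)$. The points of $I(h_{x_\nu})\cap V_a$ tend uniformly to $y_a$. Hence $\lambda_\nu\to\lambda$. ∎

The following proposition takes the place of the implicit function theorem.

**PROPOSITION 3.1.** *Under the assumptions of Lemma 3.2, there are $p\le p_n(K)$ nonempty relatively closed sets $A_j\subset U$ and continuous maps $y_j:A_j\to Y$ such that*

$$I(h_x)=\{y_j(x):1\le j\le p,\ x\in A_j\}\qquad\text{for all }x\in U .$$

*Proof.* Take $\lambda_x$ from Lemma 3.2, put $\pi_x:=\pi_{\lambda_x}$, and take $\mathcal N$ and $v$ from Lemma 2.1. Let

$$E:=\{(x,y):x\in U,\ y\in I(h_x)\}.$$

For $u\in\mathcal N$, let $E_u$ consist of the pairs $(x,y)\in E$ such that

$$\pi_x\ge\mathcal L_D\otimes\delta_y \tag{3.1}$$

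for some ellipsoid $D\subset\Omega$ with center $u$ and volume at least $v$.

*The sets $E_u$ cover $E$.* Let $(x,y)\in E$, and let $\theta$ be the convex function associated with $\pi_x$. The set $G:=\{u\in\Omega:y\in\partial\theta(u)\}$ is compact and convex. Up to a null set, it is the subset of $\Omega$ on which $\nabla\theta=y$. Hence $G$ has volume $\lambda_x(\{y\})\ge1/K$, and $\pi_x\ge\mathcal L_G\otimes\delta_y$. Apply Lemma 2.1 to $G$.

*Each $E_u$ is closed in $U\times Y$.* Let $(x_\nu,y_\nu)\in E_u$ tend to $(x,y)\in U\times Y$. Then $(x,y)\in E$. Along a subsequence, the corresponding ellipsoids $D_\nu$ converge to an ellipsoid $D\subset\Omega$ with center $u$ and volume at least $v$. We have $\pi_{x_\nu}\to\pi_x$ and $\mathcal L_{D_\nu}\otimes\delta_{y_\nu}\to\mathcal L_D\otimes\delta_y$ weakly. Thus (3.1) passes to the limit.

*Each $E_u$ has at most one point over a given $x$.* Suppose that $(x,y),(x,y')\in E_u$ with $y\ne y'$, and let $D,D'$ be the corresponding ellipsoids. The two measures on the right of (3.1) are mutually singular, so their sum is at most $\pi_x$. Taking first marginals gives $\mathcal L_D+\mathcal L_{D'}\le\mathcal L_\Omega$. This is impossible because $u$ is interior to both ellipsoids.

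Since $Y$ is compact, each nonempty $E_u$ is therefore the graph of a continuous map on a relatively closed subset of $U$. ∎

A continuous branch of maximizers is enough to produce a $C^1$ constraint.

**LEMMA 3.3.** *Let $U\subset X$ be open, let $A\subset U$ be nonempty and relatively closed, and let $\Psi:U\to R$. Suppose that functions $\psi_a\in C^1(U)$, $a\in A$, satisfy the following conditions:*

(a) *$\psi_a\le\Psi$ on $U$, and $\psi_a(a)=\Psi(a)$.*

(b) *The map $(a,x)\mapsto\psi'_a(x)$ is continuous at $(a_0,a_0)$ for every $a_0\in A$.*

*Then there is $g\in C^1(U)$ such that $g\le\Psi$ on $U$, and $g(a)=\Psi(a)$ and $g'(a)=\psi'_a(a)$ for all $a\in A$.*

*Proof.* Whitney's decomposition [22, Chapter VI] provides a locally finite smooth partition of unity $\{\chi_i\}$ on $X\setminus\bar A$, points $a_i\in A$, and $c\ge1$ such that

$$\|x-a_i\|\le c\,d(x,A)\ \text{ on }\operatorname{supp}\chi_i,\qquad \sum_i\|\chi'_i(x)\|\le \frac{c}{d(x,A)} .$$

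Define $g:=\Psi$ on $A$ and $g:=\sum_i\chi_i\psi_{a_i}$ on $U\setminus A$. Then $g\le\Psi$, and $g$ is $C^1$ on $U\setminus A$.

Fix $a_0\in A$ and $\varepsilon>0$, and put $\xi:=\psi'_{a_0}(a_0)$. By (b), there is a ball $W\subset U$ about $a_0$ such that $\|\psi'_a(x)-\xi\|\le\varepsilon$ for $a\in A\cap W$ and $x\in W$.

If $a,b\in A\cap W$, then $\psi_a-\psi_b$ is nonnegative at $a$ and nonpositive at $b$. It therefore vanishes somewhere on $[a,b]$, and so

$$|\psi_a(x)-\psi_b(x)|\le2\varepsilon\max\{\|x-a\|,\|x-b\|\}\qquad(x\in W). \tag{3.2}$$

For $x$ close to $a_0$, all $a_i$ with $x\in\operatorname{supp}\chi_i$ lie in $W$. Also, $g(x)=\psi_x(x)$ if $x\in A$. In either case, (3.2) gives

$$|g(x)-\psi_{a_0}(x)|\le2c\varepsilon\|x-a_0\| .$$

Hence $g$ is differentiable at $a_0$, with $g'(a_0)=\xi$.

For $x\in A\cap W$, we now have $\|g'(x)-\xi\|\le\varepsilon$. For $x\notin A$ close to $a_0$, let $b$ be one of the points $a_i$ with $x\in\operatorname{supp}\chi_i$. Since $\sum_i\chi'_i=0$,

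$$g'(x)-\xi=\sum_i\chi_i(x)\bigl(\psi'_{a_i}(x)-\xi\bigr)+\sum_i\bigl(\psi_{a_i}(x)-\psi_b(x)\bigr)\chi'_i(x).$$

By (3.2), its norm is at most $(1+2c^2)\varepsilon$. Thus $g'$ is continuous at $a_0$. ∎

**THEOREM 3.1.** *Let $Y\subset R^n$ be compact, let $\phi$ be $C^\infty$, and let $U\subset X$ be open. Suppose that $k(\phi(x,\cdot))\le K<\infty$ for all $x\in U$. Then there are $p\le p_n(K)$ functions $g_j\in C^1(U)$ such that*

$$\max_{y\in Y}\phi(x,y)=\max_{1\le j\le p}g_j(x)\qquad\text{for all }x\in U .$$

*Proof.* Take $A_j$ and $y_j$ from Proposition 3.1. Apply Lemma 3.3 with $A=A_j$, $\Psi=\Phi$, and $\psi_a=\phi(\cdot,y_j(a))$. The resulting function $g_j$ is at most $\Phi$ and equals $\Phi$ on $A_j$. The sets $A_j$ cover $U$. ∎

We next show that the hypothesis of Theorem 3.1 holds generically at all points at once. Let $\mathcal P$ be the space of polynomials on $R^n$ of degree at most $2m+3$. For $q\in\mathcal P$, let $\Phi_q$ and $Z_q$ be the maximum function and the feasible set of the system

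$$\phi(x,y)+q(y)\le0\qquad\text{for all }y\in Y. \tag{3.3}$$

**PROPOSITION 3.2.** *Let $Y$ be compact and semialgebraic. For Lebesgue almost every $q\in\mathcal P$, the following hold for all $x\in X$:*

(a) *$k(h_x+q)\le m+1$.*

(b) *$k(h_x+q)\le m$ if $\Phi_q(x)=0$.*

*Proof.* Partition $Y$ into finitely many semialgebraic $C^1$ submanifolds. Let $T_y$ be the tangent space at $y$ to the submanifold containing $y$. Put $j=m+2$ for (a) and $j=m+1$ for (b).

Let $\Gamma$ be the set of $(\mathbf y,P)\in Y^j\times\mathcal P$ such that $y_1,\dots,y_j$ are distinct and

$$\nabla P(y_a)\perp T_{y_a}\quad(1\le a\le j),\qquad P(y_1)=\dots=P(y_j). \tag{3.4}$$

In case (b), require also that the common value be zero. The set $\Gamma$ is semialgebraic.

Let $\mathcal K_{\mathbf y}$ be the Kergin operator whose $2m+4$ nodes are $y_1,y_1,\dots,y_j,y_j$, followed in case (b) by two more copies of $y_j$. By Proposition 2.4, elements of $\mathcal P$ take arbitrary values and gradients at $j$ distinct points. For fixed $\mathbf y$, the conditions defining $\Gamma$ are therefore $\sum_a\dim T_{y_a}+m+1$ independent linear equations in $P$. Within a product of the chosen submanifolds, $\mathbf y$ has $\sum_a\dim T_{y_a}$ degrees of freedom. Taking the closure does not increase the dimension of a semialgebraic set, so

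$$\dim\bar\Gamma\le\dim\mathcal P-m-1 .$$

By (2.2), the map $(x,\mathbf y,P)\mapsto P-\mathcal K_{\mathbf y}h_x$ is smooth, including where nodes coincide. The set $X\times\bar\Gamma$ is a finite union of $C^1$ manifolds of dimension less than $\dim\mathcal P$. Its image $\mathcal B\subset\mathcal P$ thus has measure zero.

Suppose that the assertion under consideration fails for $q$ at $x$. There are functions $\tilde h_\nu\to h_x+q$, each having $j$ distinct maximizers, which we list as $\mathbf y_\nu$. In case (b), we subtract constants tending to zero so that $\max_Y\tilde h_\nu=0$. Proposition 2.4 gives $(\mathbf y_\nu,\mathcal K_{\mathbf y_\nu}\tilde h_\nu)\in\Gamma$.

Along a subsequence, $\mathbf y_\nu\to\mathbf y$. By (2.2) and the identity $\mathcal K_{\mathbf y}q=q$, we obtain $(\mathbf y,\mathcal K_{\mathbf y}h_x+q)\in\bar\Gamma$. Hence $q\in\mathcal B$. ∎

**THEOREM 3.2.** *Let $Y\subset R^n$ be compact and semialgebraic, and let $\phi$ be $C^\infty$. For almost every $q\in\mathcal P$, the following hold:*

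(i) *On all of $X$, the function $\Phi_q$ is the maximum of at most $p_n(m+1)$ functions of class $C^1$.*

(ii) *There are $p\le p_n(m)$ functions $g_j\in C^1(X)$ such that*

$$Z_q=\{x\in X:g_1(x)\le0,\dots,g_p(x)\le0\}$$

*and $\max_j[g_j]_+=[\Phi_q]_+$ on a neighborhood of $Z_q$.*

*The system in* (ii) *is calm at exactly the same points as* (3.3). *For every objective $f$, the two programs have the same local sharp and weak sharp minima, with the same constants $\eta$. If $n=1$, the numbers in* (i) *and* (ii) *are $m+1$ and $m$.*

*Proof.* Take $q$ as in Proposition 3.2. Theorem 3.1 with $U=X$ gives (i).

The open set $U:=\{x:k(h_x+q)\le m\}$ contains the closed set $\{\Phi_q=0\}$. Theorem 3.1 gives $\Phi_q=\max_{j\le p}\tilde g_j$ on $U$, with $p\le p_n(m)$. Choose a smooth $\chi:X\to[0,1]$ that has support in $U$ and equals one near $\{\Phi_q=0\}$. The functions

$$g_j:=\chi\tilde g_j+(1-\chi)\operatorname{sign}\Phi_q$$

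are $C^1$ on $X$. Their maximum is $\chi\Phi_q+(1-\chi)\operatorname{sign}\Phi_q$. It has the sign of $\Phi_q$ everywhere and equals $\Phi_q$ near $\{\Phi_q=0\}$. This proves (ii).

The remaining assertions follow because the properties concerned depend only on $f$, the feasible set, and the violation near that set. ∎

*Remark 3.1.* For $Y=[0,1]$, neither number can be lowered. Fix $0<y_0<\dots<y_m<1$ and consider

$$\phi(x,y)=\sum_{i=1}^mx_iy^i-\prod_{a=0}^m(y-y_a)^2 .$$

At $x=0$ there are $m+1$ nondegenerate maximizers with affinely independent gradients $\phi'_x$. By the implicit function theorem, such a point exists for every small $q$. The directional derivative of $\Phi_q$ there is the support function of an $m$-simplex. In any representation (1.2), each vertex must be the gradient of some $g_j$. Thus $p\ge m+1$.

Similarly, $\sum_{i=1}^mx_iy^{i-1}-\prod_{a=1}^m(y-y_a)^2$ has, for every small $q$, a feasible point with exactly $m$ active gradients, which are linearly independent. The system is calm there. By Proposition 2.1, any calm finite system with the same feasible set has at least $m$ inequalities.

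*Remark 3.2.* The class $C^1$ in Theorem 3.2(i) cannot be replaced by $C^{1,1}$. Let $Y=[-1,1]$ and $\phi(x,y)=-y^4+x_1y^2+x_2y$, which gives the swallowtail singularity (cf. [12]).

For every small $q$, the implicit function theorem gives a point $(x^0,y^0)$ near the origin at which the first three $y$-derivatives of $\phi+q$ vanish. The fourth derivative is negative on $Y$, so $y^0$ is the only maximizer and $\Phi_q$ is differentiable at $x^0$. Testing $y=y^0+t^{1/3}/2$ gives, for small $t>0$,

$$\Phi_q(x^0+te_2)-\Phi_q(x^0)-t\langle\Phi_q'(x^0),e_2\rangle\ge t^{4/3}/8 .$$

For a finite maximum of $C^{1,1}$ functions that is differentiable at $x^0$, the left side would be $O(t^2)$.

*Remark 3.3.* The bound in Theorem 3.1 must depend on $n$. Let $Y$ be the unit sphere of $R^n$, $n\ge2$. Put $\phi((A,b),y)=\langle Ay,y\rangle+\langle b,y\rangle$, where $A$ is symmetric. At $(aa^T,0)$ with $a\in Y$, the maximizers $\pm a$ are nondegenerate. Hence one can take $K=2$ on a neighborhood $U$ of all these points.

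If (1.2) holds on $U$, the closed sets $\{a\in Y:\nabla_bg_j(aa^T,0)=a\}$ cover $Y$, and none contains an antipodal pair. The Borsuk–Ulam theorem [5] gives $p\ge n+1$. We leave open whether $m+1$ functions suffice in Theorem 3.2(i) for every $n$.

## 4. Calm descriptions by finitely many smooth inequalities.

We say that $Z$ has a *calm finite description* at $\bar x\in Z$ if it coincides near $\bar x$ with the solution set of finitely many $C^1$ inequalities that form a calm system at $\bar x$. For a calm semi-infinite system, this asks for less than (1.2). Nevertheless, finite multiplicity is needed to guarantee even this weaker conclusion.

**THEOREM 4.1.** *Let $Y\subset R^n$ be compact, and let $h\in C^\infty(R^n)$ satisfy $\max_Yh=0$. The following statements are equivalent:*

(i) *$k(h)<\infty$.*

(ii) *For every Euclidean space $X$, every $\bar x\in X$, and every $\phi\in C^\infty(X\times R^n)$ with $\phi(\bar x,\cdot)=h$, representation* (1.2) *holds near $\bar x$.*

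(iii) *For every such $\phi$ whose system is calm at $\bar x$, the set $Z$ has a calm finite description at $\bar x$.*

*In this case $p_n(k(h))$ functions suffice in* (ii) *and* (iii), *and some calm system requires at least $k(h)$. For $n=1$, the worst-case number is therefore exactly $k(h)$.*

*Proof.* (i)⇒(ii). By upper semicontinuity, $k(\phi(x,\cdot))\le k(h)$ near $\bar x$. Apply Theorem 3.1.

(ii)⇒(iii) is immediate.

(iii)⇒(i). We prove the lower bound at the same time. Choose $\tilde h_\nu\to h$ such that

$$\max_Y\tilde h_\nu=0,\qquad \#I(\tilde h_\nu)\ge\min\{\nu,k(h)\}.$$

We may require that all derivatives of $\tilde h_\nu-h$ of order at most $\nu$ be bounded by $2^{-\nu^2}$ on the ball of radius $\nu$. Let $\beta$ be smooth, supported in $(3/4,3/2)$, and equal to one near $1$. For $x=(t,u,s,r)\in R\times R^n\times R\times R$, put

$$\phi(x,y):=h(y)+\sum_{\nu\ge1}\beta(2^\nu t)\bigl(\tilde h_\nu(y)-h(y)\bigr)+\langle u,y\rangle+s\|y\|^2-r .$$

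The series converges in $C^\infty$, and $\phi(0,\cdot)=h$. Increasing $r$ by $[\Phi(x)]_+$ makes $x$ feasible, so the system is calm at $0$.

At $x_\nu:=(2^{-\nu},0,0,0)$, the active gradients are $(0,y,\|y\|^2,-1)$ with $y\in I(\tilde h_\nu)$. By Proposition 2.1 and the strict convexity of $\|y\|^2$, they span distinct extreme rays of $N(Z,x_\nu)$.

Suppose that $Z$ has a calm description at $0$ by $p$ inequalities. Applied to that description, Proposition 2.1 shows that $N(Z,x_\nu)$ is generated by at most $p$ vectors for large $\nu$. Thus $p\ge\min\{\nu,k(h)\}$ for all large $\nu$, and $k(h)\le p$. ∎

On an interval, the multiplicity can be read off from derivatives.

**COROLLARY 4.1.** *Let $Y=[a,b]$ with $a<b$, let $\phi$ be $C^\infty$, and let $\Phi(\bar x)=0$. For $y\in I_0(\bar x)$, let $r(y)\in\{1,2,\dots,\infty\}$ be the order of vanishing of $h=\phi(\bar x,\cdot)$ at $y$. Then*

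$$k(h)=\sum_{y\in I_0(\bar x)}\lceil r(y)/2\rceil .$$

*If all $r(y)$ are finite, then* (1.2) *holds near $\bar x$ with this number of functions.*

*Proof.* Suppose that $r=r(y)$ is finite. There is a small interval $V$ about $y$ on which $\tilde h^{(r)}\ne0$ for all $\tilde h$ near $h$. By Rolle's theorem, $\tilde h-\max_Y\tilde h$ has at most $r$ zeros in $V$, counted with multiplicity. Every maximizer in $V$, except possibly one endpoint of $Y$, is a multiple zero. If there are $j$ such maximizers, then $2j-1\le r$.

Conversely, let $2j-1\le r(y)$, where $r(y)$ may be infinite. Take distinct points $s_1,\dots,s_{j-1}\in Y\setminus\{y\}$. The function

$$\tilde h(s):=h(s)\prod_{i=1}^{j-1}\frac{(s-s_i)^2}{(s-y)^2}$$

is smooth and nonpositive on $Y$. It vanishes at $y,s_1,\dots,s_{j-1}$, and it tends to $h$ as all $s_i\to y$.

Hence $w(h,y)=\lceil r(y)/2\rceil$, and Lemma 3.1 gives the formula. Zeros of finite order are isolated, so the sum is finite when all $r(y)$ are finite. Theorem 4.1 then applies. ∎

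We now fix one system and assume only (P), with $Y$ any compact space. For $u\in Z$, put $D(u):=N(Z,u)\cap B_X$. Continuity and limits of these sets refer to the Hausdorff metric.

**THEOREM 4.2.** *Suppose that* (P) *holds and that the system is calm at $\bar x\in Z$. The following statements are equivalent:*

(i) *$Z$ has a calm finite description at $\bar x$.*

(ii) *Some neighborhood of $\bar x$ in $Z$ is a finite union of sets on each of which $D$ is uniformly continuous.*

*If $Z$ is semialgebraic, they are also equivalent to the following:*

(iii) *For each $u\in Z$ near $\bar x$, only finitely many sets are limits of sequences $D(u_\nu)$ with $u_\nu\in Z$ and $u_\nu\to u$.*

*Proof.* (i)⇒(ii). Apply (2.1) to the finite description, and partition a small compact neighborhood of $\bar x$ in $Z$ according to the active set $J$. On each part,

$$D(u)=B_X\cap\tau\,\mathrm{co}\bigl(\{0\}\cup\{g'_j(u):j\in J\}\bigr).$$

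The polytope is uniformly continuous in $u$. Since it contains $0$, its intersection with $B_X$ is its image under the nonexpansive projection onto $B_X$. This proves (ii).

(ii)⇒(i). Work in a compact neighborhood $Z_0$ of $\bar x$ in $Z$ on which (2.1) and (ii) hold. Let $\mathcal E$ be a finite $\frac12$-net of the unit sphere. For $e\in\mathcal E$, let $v_e(u)$ be the projection of $e$ onto the convex set $D(u)$. We use only the following consequence of (ii):

$$\text{For each }e,\ Z_0\text{ is a finite union of sets on which }v_e\text{ is uniformly continuous.} \tag{4.1}$$

Fix $e$ and one such nonempty set $S$. Extend $v_e|_S$ to a continuous map $v$ on $\bar S$. The limiting normal cone has closed graph, so $v(a)\in D(a)$ for $a\in\bar S$. By (2.1), $v(a)=\psi'_a(a)$ for some finite sum

$$\psi_a=\sum_it_i\phi(\cdot,y_i),\qquad t_i\ge0,\quad \sum_it_i\le\tau,\quad y_i\in I_0(a).$$

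These functions satisfy condition (a) of Lemma 3.3 with $\Psi=\tau[\Phi]_+$. Condition (b) follows from (P) and

$$\|\psi'_a(x)-v(a)\|\le\tau\max_{y\in Y}\|\phi'_x(x,y)-\phi'_x(a,y)\| .$$

We obtain $g\in C^1(X)$ with $g\le0$ on $Z$, and with $g=0$ and $g'=v_e$ on $S$. Let $g_1,\dots,g_p$ be the functions obtained from all pairs $(e,S)$.

Let $x\notin Z$ be close to $\bar x$, and let $u$ be a nearest point of $Z$. Then $u\in Z_0$ and $\xi:=(x-u)/\|x-u\|\in D(u)$. Choose $e\in\mathcal E$ with $\|e-\xi\|\le\frac12$. Nonexpansiveness gives $\|v_e(u)-\xi\|\le\frac12$. For some $j$, we have $g_j(u)=0$ and $g_j'(u)=v_e(u)$. By continuity of the finitely many gradients,

$$g_j(x)\ge\langle v_e(u),x-u\rangle-\tfrac14\|x-u\|\ge\tfrac14d(x,Z).$$

Thus the $g_j$ give a calm finite description.

(ii)⇒(iii). Each of the finitely many sets contributes at most one limit at $u$.

(iii)⇒(i) for semialgebraic $Z$. It suffices to prove (4.1), with $Z_0$ the intersection of $Z$ and a small closed ball. By the Tarski–Seidenberg theorem, $v_e$ is semialgebraic. Hence $Z_0$ has a finite triangulation such that $v_e$ is continuous on the image $S$ of each open simplex.

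Every $a\in\bar S$ has arbitrarily small neighborhoods whose intersections with $S$ are connected. Since $v_e$ is bounded, the cluster set of $v_e|_S$ at $a$ is a decreasing intersection of nonempty compact connected sets. It is therefore nonempty and connected. By (iii) it is finite, so it is a single point. Thus $v_e|_S$ extends continuously to the compact set $\bar S$, which gives (4.1). ∎

*Remark 4.1.* Theorem 4.2 also applies to sets of weak sharp minima. Suppose that $f$ is $C^1$ and (1.1) holds. The inequalities $f-f(\bar x)\le0$ and $f-f(\bar x)+\phi(\cdot,y)\le0$, $y\in Y$, then form a calm system. Near $\bar x$, its solution set is $\{u\in Z:f(u)=f(\bar x)\}$.

We end with an example showing that polyhedral normal cones alone are not enough. The system

$$x_1\cos y+x_2^2\sin y-x_3\le0\qquad\text{for all }y\in[0,2\pi]$$

is calm and defines the semialgebraic set $Z=\{x:x_3\ge(x_1^2+x_2^4)^{1/2}\}$. Its normal cone is a ray at every nonzero boundary point, and is generated by $(\pm1,0,-1)$ at the origin. However, every ray $R_+(c,0,-1)$ with $|c|\le1$ is a limit of normal cones at points tending to the origin. By Theorem 4.2, $Z$ has no calm finite description there.
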